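# Reversibility and the Limits of Fixed-Gain Leader-Follower Nash Equilibrium Seeking over Heavy-Tailed Semi-Markov Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far leader-follower Nash equilibrium (NE) seeking under semi-Markov switching extends beyond undirected networks. The players are second-order, the game is strongly monotone and Lipschitz, and the gains are constant in each mode. The topologies are jointly strongly connected digraphs with finite mean sojourn times. Three results are proved under continuous communication. (1) Suppose that the estimator counts each direct link once. Then mean-square convergence is achievable in every game if and only if, in every mode with a heavy-tailed sojourn time, each strongly connected component that receives outside information satisfies detailed balance. (2) For any other weight on the direct link, including the one used by Chen, Qin and Dang, and for almost all edge weights, the condition is that each such component has at most two nodes or is a star fed only at its center. (3) When these conditions fail, one quadratic game makes every moment of the error unbounded for all gains. With the estimator of Chen, Qin and Dang, this happens on an undirected path of four players when one receiver is jammed for heavy-tailed periods. Deleting one term of the estimator restores mean-square convergence for small gradient gains.

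## I. Introduction

In distributed NE seeking, each player needs the actions of all the others but hears only its neighbors. A standard solution combines gradient play with a leader-follower consensus estimator [2], [3]. Consensus-based designs have been extended to time-varying networks [4], to directed networks that are jointly strongly connected over bounded windows [5], [6], and to Markov switching topologies [7].

Chen, Qin and Dang [1] observed that outages caused by jamming or ageing need not be exponentially distributed. They therefore let the topology follow a semi-Markov process. For second-order players on undirected graphs, they give sufficient conditions for mean-square convergence in the form of matrix inequalities. They also argue that joint connectivity can replace the connectivity of each mode, and they support this by simulations with Weibull sojourn times of shape $1/2$.

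Jamming, however, acts on receivers. A jammed player hears nothing but may still be heard, so the resulting topology is directed. The results for bounded outages suggest that this is harmless, and the available stochastic tools do not decide the matter. The spectral test for moment stability in [8] assumes bounded sojourn times. The theory of unbounded delays in [9] uses vanishing step sizes and concerns almost sure convergence. It is elementary that an exponentially unstable mode with a heavy-tailed sojourn time destroys all moments. The question is whether a strongly monotone game can create such a mode for every choice of gains, and on which graphs.

The contributions are as follows. They concern strongly monotone Lipschitz games, jointly strongly connected topologies with finite mean sojourn times, and gains that are constant in each mode. Communication is continuous unless stated otherwise.

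- **A lower bound for all gains.** If a heavy-tailed mode violates an identity among the hitting probabilities of three nodes, one quadratic game has unbounded moments of every order. The gains may depend on the player, the mode and the game. For the estimator of [1], one jammed receiver among four players suffices. Periodic sampling does not help, nor does event triggering with sufficiently small thresholds.
- **A matching classification.** We characterize the networks on which mean-square convergence is achievable in every game. The characterization holds for all edge weights when the direct link is counted once, and for almost all edge weights otherwise. The convergence theorem needs no bounded windows, Markov property or symmetry, in contrast with [5], [6], with [7], and with [1], respectively.
- **An optimal rate.** Suppose that the network condition holds and that a subexponential tail dominates the sojourn tails. For small gradient gains, the mean-square error is then at most a constant times that tail. If this is the tail of the initial mode, and that mode is not strongly connected, no distributed algorithm has a better worst-case order.

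Section II gives the model. Section III proves the lower bound, and Section IV proves convergence and the classification. Section V works out the jamming example, and Section VI concludes. Two longer proofs are in the appendices.

## II. Preliminaries

### A. Notations

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. The symbols $\otimes$ and $\circ$ denote the Kronecker and entrywise products, and $\mathbf 1$ is the all-ones vector. For an event $\Omega$, $\mathbb E[X;\Omega]=\mathbb E[X1_\Omega]$. The letters $c,c'$ denote positive constants that may change from line to line.

### B. Graph Theory

A weighted digraph on $\mathscr V=\{1,\dots,N\}$ is given by weights $a_{il}\ge0$ with $a_{ii}=0$. There is an arc $i\to l$ if $a_{il}>0$, which means that **$i$ hears $l$**. A *component* is a strongly connected component.

For a component $C$ and $i\in C$, put $\ell_i=\sum_{l\notin C}a_{il}$. Node $i$ is an *inlet* if $\ell_i>0$. The component is *open* if it has an inlet, and *closed* otherwise. Undirected and weight-balanced graphs have no open components.

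**Definition 2.1.** An open component $C$ is

- *reversible* if there are $\pi_i>0$ with $\pi_ia_{il}=\pi_la_{li}$ for all $i,l\in C$;
- *elementary* if it has at most two nodes, or if it is a star with two-way edges whose only inlet is its center.

Reversibility is the detailed balance condition, which can be checked by Kolmogorov's cycle criterion [10]. Every elementary component is a tree with two-way edges, hence reversible.

Let $L_C$ be the principal submatrix of the Laplacian on $C$, so that
$$(L_Cz)_i=\sum_{l\in C}a_{il}(z_i-z_l)+\ell_iz_i .$$
If $C$ is open, $L_C$ is an irreducible nonsingular M-matrix. Hence $\Gamma=L_C^{-1}$ has positive entries.

### C. Semi-Markov Switching

The topology at time $t$ has weights $a_{il}(r(t))$, where $r$ is a semi-Markov process on a finite set $\mathbb S$ of modes. Its successive modes are $J_0,J_1,\dots$ and its sojourn times are $S_0,S_1,\dots$. The first sojourn starts at time $0$. A subscript $m$ on $\Pr$ or $\mathbb E$ means $J_0=m$, and $\bar G_m(t)=\Pr_m\{S_0>t\}$.

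**Assumption 2.1.** The chain $(J_q)$ is irreducible. The sojourn times are almost surely positive and have finite means. The union of the digraphs of all modes is strongly connected.

Mode $m$ is *light-tailed* if $\mathbb E_me^{\lambda S_0}<\infty$ for some $\lambda>0$, and *heavy-tailed* otherwise. For a heavy-tailed mode, $e^{\lambda t}\bar G_m(t)$ is unbounded for every $\lambda>0$.

A distribution $G$ on $[0,\infty)$ with positive tail $\bar G$ is *subexponential* if $\overline{G*G}(t)\sim2\bar G(t)$. Examples are the Pareto and log-normal laws, and the Weibull laws of shape less than one.

**Lemma 2.1** [11, Chs. 2–3]. *If $G$ is subexponential, then for fixed $R,\lambda>0$ and integer $\nu\ge1$, as $t\to\infty$,*
$$\bar G(t-R)\sim\bar G(t),\qquad e^{-\lambda t}=o(\bar G(t)),\qquad \overline{G^{*\nu}}(t)\sim\nu\bar G(t).$$

### D. Problem Description

Player $i$ chooses $x_i\in\mathbb R^n$ to minimize $f_i(x)$. Write $F_i=\nabla_if_i$ and $F=\operatorname{col}(F_1,\dots,F_N)$.

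**Assumption 2.2.** $F$ is globally Lipschitz and $\mu$-strongly monotone for some $\mu>0$.

We call such a game *admissible*. It has a unique NE $x^*$, and $F(x^*)=0$.

Player $i$ keeps an estimate $y^i=\operatorname{col}(y^i_1,\dots,y^i_N)$ with $y_i^i=x_i$. It runs
$$\dot x_i=v_i,\qquad \dot v_i=-k_i(r)F_i(y^i)-d_i(r)v_i, \tag{1}$$
$$\dot y^i_j=-\gamma_i(r)\Big[\sum_{l\ne j}a_{il}(r)(y^i_j-y^l_j)+b\,a_{ij}(r)(y^i_j-x_j)\Big],\quad j\ne i. \tag{2}$$
The *gains* $k_i(m),d_i(m),\gamma_i(m)$ are arbitrary positive numbers. The *pinning weight* $b>0$ is fixed.

Let $\xi$ stack $x-x^*$, $v$ and the errors $y^i_j-x_j^*$ for $i\ne j$.

**Definition 2.2.** The algorithm *converges in mean square* if $\mathbb E\|\xi(t)\|^2\to0$ for every initial state and every initial mode.

**Remark 2.1.** The super-twisting compensator of [1] is designed to cancel the disturbances. The remaining motion is (1) with $d_i=1$ and a common gain $k_i=k$. We grant this cancellation and study the remaining motion.

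In [1], the term $a_{ij}(y^i_j-x_j)$ is added to a consensus sum that already contains $l=j$. With $y^j_j=x_j$, this is (2) with $b=2$. Deleting the added term gives $b=1$, which is the estimator of [3]. The stacked equations of [1] instead let $y^i_i$ evolve like the other estimates, as in [2]. Section V-B shows that our example also defeats that variant.

## III. Distributed NE Seeking without Reversibility

During a long outage, the estimates do not approach the true actions. They approach mixtures of the true actions and stale values. The mixing coefficients are hitting probabilities.

Fix a mode and a target $j$. The *walk with target $j$* jumps from $i\ne j$ to $l\ne j$ at rate $\gamma_ia_{il}$, and to $j$ at rate $\gamma_ib\,a_{ij}$. Let $W_{ij}$ be the probability that it reaches $j$ from $i$, with $W_{jj}=1$. The matrix $W$ does not depend on the gains.

A walk that leaves a component never returns. Hence, for distinct $i,j$ in a component $C$,
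$$\sum_{l\in C\setminus\{j\}}a_{il}(W_{ij}-W_{lj})+\ell_iW_{ij}+b\,a_{ij}(W_{ij}-1)=0. \tag{3}$$
For fixed $j$, this is a linear system on $C\setminus\{j\}$. Its matrix is a nonsingular M-matrix whenever the walk can leave that set from each of its nodes. On a closed component, all $W_{ij}$ equal $1$.

Define the *triangle defect*
$$\Delta_{ijl}=W_{ij}W_{jl}W_{li}-W_{il}W_{lj}W_{ji}.$$
It vanishes unless $i,j,l$ are distinct nodes of one open component. It changes sign when two indices are exchanged. Any nonzero defect can therefore be relabeled as $\Delta_{123}<0$.

Consider the game
$$\begin{aligned}
f_1&=\tfrac12\|x_1\|^2+\theta x_1^{\rm T}(x_2-x_3), & f_2&=\tfrac12\|x_2\|^2+\theta x_2^{\rm T}(x_3-x_1),\\
f_3&=\tfrac12\|x_3\|^2+\theta x_3^{\rm T}(x_1-x_2), & f_i&=\tfrac12\|x_i\|^2\quad(i>3).
\end{aligned} \tag{4}$$
The Jacobian of $F$ is the identity plus a skew-symmetric matrix. Thus the game is admissible for every $\theta$, with $\mu=1$ and $x^*=0$.

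For $n=1$, let $A_\theta$ be the leading $3\times3$ block of this Jacobian, and let $W_{[3]}$ be that of $W$. Expanding the determinant gives
$$\det(W_{[3]}\circ A_\theta)=1+\theta^2(W_{12}W_{21}+W_{23}W_{32}+W_{31}W_{13})+\theta^3\Delta_{123}. \tag{5}$$

**Theorem 3.1.** *Under Assumption 2.1, suppose that $\Delta_{123}<0$ in a heavy-tailed mode $m$. Choose $\theta>0$ so large that (5) is negative, and apply (1)–(2) to the game (4). For every choice of gains and every initial mode, all initial states outside a proper linear subspace satisfy*
$$\sup_{t\ge0}\mathbb E\|x(t)-x^*\|^\beta=\infty\qquad\text{for all }\beta>0 .$$

*Proof.* The $n$ coordinates decouple, so take $n=1$. First hold the mode at $m$, and let $C$ be the component containing $1,2,3$.

Consider the estimates $y^l_j$ with $j\le3$ held by nodes $l$ that have no path to $C$. They obey an autonomous linear system, and we start them at zero. They include all estimates of $x_1,x_2,x_3$ that $C$ receives from outside. Therefore the vector $\mathbf w$ of the variables $x_i,v_i,y^l_j$, with $i,j\le3$ and $l\in C\setminus\{j\}$, satisfies
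$$\dot{\mathbf w}=\mathcal A\mathbf w,\qquad
\mathcal A=\begin{bmatrix}0&I&0\\-K&-D&-KE\\B&0&-H\end{bmatrix}. \tag{6}$$
Here $K=\operatorname{diag}\{k_i(m)\}$, $D=\operatorname{diag}\{d_i(m)\}$ and $(Ey)_i=\sum_{j\ne i}(A_\theta)_{ij}y^i_j$.

The matrix $H$ is block diagonal. Its blocks are the matrices of (3), with rows multiplied by $\gamma_i(m)$. Its eigenvalues thus have positive real parts, and $\det H>0$. By (3), $(H^{-1}Bx)^l_j=W_{lj}x_j$. Hence $I+EH^{-1}B=W_{[3]}\circ A_\theta$. Taking the Schur complement of $H$ gives
$$\det(-\mathcal A)=\det H\,\det K\,\det(W_{[3]}\circ A_\theta)<0. \tag{7}$$

The polynomial $\det(sI-\mathcal A)$ is negative at $s=0$ and positive for large $s$. So $\mathcal A$ has a real eigenvalue $\lambda>0$. The $x$-part of an eigenvector is nonzero, since otherwise $v=\lambda x=0$ and $(\lambda I+H)y=0$. Extend a real eigenvector by zeros to a full state $\xi^\circ$. In mode $m$, the solution from $\xi^\circ$ satisfies $\|x(t)\|\ge ce^{\lambda t}$.

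Now let the mode switch. Let $\Phi(t)$ be the transition matrix of the full linear system, and let $X(t)$ consist of its $x$-rows. Let $\tau$ be the first time that $r$ is in $m$, and fix $t_0$ with $\Pr\{\tau\le t_0\}>0$. On this event $\|\Phi(\tau)^{-1}\|\le e^{ct_0}$. If, in addition, the sojourn starting at $\tau$ is longer than $t\ge t_0$, then
$$\|X(t)\Phi(\tau)^{-1}\xi^\circ\|\ge ce^{\lambda(t-t_0)} .$$
By the Markov renewal property,
$$\mathbb E\|X(t)\|^\beta\ge c_\beta\, e^{\beta\lambda t}\,\bar G_m(t),\qquad t\ge t_0, \tag{8}$$
with $c_\beta>0$. The right side is unbounded, so some column of $X(t)$ has an unbounded $\beta$th moment.

The initial states with a bounded $\beta$th moment form a linear subspace, which is therefore proper. These subspaces grow as $\beta$ decreases. Since the dimension is finite, their union is also a proper subspace. ∎

**Remark 3.1.** Deducing instability from the sign of a static-gain determinant is classical in integral control [12]. Here the network produces the wrong sign in a strongly monotone game.

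Next let the estimator use sampled data. On $[qh,(q+1)h)$, the bracket in (2) is computed from the samples at $qh$. The broadcast values carry an error vector $e_q$ with
$$\|e_q\|\le\zeta\|\xi(qh)\|. \tag{9}$$
Periodic communication is the case $\zeta=0$. The triggering inequality used in [1] bounds $\|e_q\|$ by $c\sqrt{\max_i\zeta_i}\,(\|\xi(qh)\|+\|e_q\|)$, where $\zeta_i$ are its thresholds. For any $\zeta>0$, it implies (9) when those thresholds are small enough.

**Corollary 3.1.** *In the setting of Theorem 3.1, fix any gains and any $h>0$, and start in mode $m$. There are $\zeta^*>0$ and an initial state such that $\sup_t\mathbb E\|\xi(t)\|^\beta=\infty$ for all $\beta>0$ whenever (9) holds with $\zeta\le\zeta^*$.*

*Proof.* First let $e_q=0$ and $r\equiv m$. Let $\mathcal A_0$ be $\mathcal A$ with its last block row set to zero, and put $\Theta=\int_0^he^{\mathcal A_0s}\,ds$. Variation of constants gives
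$$\mathbf w((q+1)h)=(I+\Theta\mathcal A)\mathbf w(qh).$$
Each eigenvalue $s$ of $\mathcal A_0$ is zero or has negative real part. The corresponding eigenvalue of $\Theta$ is $h$ or $(e^{sh}-1)/s$. It is nonzero, and it is positive when $s$ is real. Hence $\det\Theta>0$. By (7), $\det(-\Theta\mathcal A)<0$, so $I+\Theta\mathcal A$ has a real eigenvalue greater than $1$. The one-period matrix $\mathcal M$ of the full state thus has spectral radius greater than $1$.

Choose $\varrho$ between $1$ and this radius, different from the moduli of all eigenvalues. Split $\xi=\xi^u+\xi^s$ according to the eigenvalues outside and inside the circle of radius $\varrho$. For suitable norms and some $\epsilon>0$,
$$\|\mathcal M\xi^u\|\ge(\varrho+\epsilon)\|\xi^u\|,\qquad \|\mathcal M\xi^s\|\le(\varrho-\epsilon)\|\xi^s\| .$$
For small $\zeta$, the norms of the two parts of the perturbation caused by $e_q$ sum to at most $\epsilon(\|\xi^u\|+\|\xi^s\|)$. Start with $\|\xi^u\|>\|\xi^s\|$. Then $\|\xi^u\|-\|\xi^s\|$ grows by a factor of at least $\varrho$ per period until the first switch. Hence $\mathbb E\|\xi(qh)\|^\beta\ge c\varrho^{\beta q}\bar G_m(qh)$, which is unbounded. ∎

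It remains to find the graphs that have a nonzero defect.

**Lemma 3.1.** *Let $C$ be an open component of a digraph.*

1. *If $b=1$ and $C$ is not reversible, some triangle defect is nonzero.*
2. *If $b\ne1$ and $C$ is not elementary, some triangle defect is nonzero for Lebesgue-almost all positive weights on the arcs of the digraph.*

*Proof.* 1) For $b=1$, equation (3) says that $L_C(W_{ij})_{i,j\in C}$ is diagonal. Hence
$$W_{ij}=\Gamma_{ij}/\Gamma_{jj},\qquad i,j\in C. \tag{10}$$
Suppose that all defects vanish. Fix $o\in C$ and put $\pi_i=\Gamma_{oi}/\Gamma_{io}$. The identity $\Delta_{oij}=0$ reads $\pi_i\Gamma_{ij}=\pi_j\Gamma_{ji}$. Thus $P\Gamma=\Gamma^{\rm T}P$ for $P=\operatorname{diag}\{\pi_i\}$. It follows that $L_C^{\rm T}P=PL_C$, which is reversibility.

2) We claim that $C$ contains one of the following *cores*, where $u$ is an inlet and cycles are simple and directed.

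- Type I is a cycle of length at least three through $u$.
- Type II is a pair of arcs $u\rightleftarrows i$, together with a cycle through $i$ that avoids $u$.

Suppose that it contains neither, and let $u$ be any inlet. Every arc within $C$ lies on a cycle, so every such arc at $u$ is two-way. Suppose that a neighbor $i\in C$ of $u$ has an arc to some $j\in C\setminus\{u\}$, and take a simple path from $j$ to $u$. If the path avoids $i$, we obtain a core of type I. Otherwise we obtain one of type II.

No such arc can exist, so $C$ is a star centered at $u$. A star with at least three nodes has only one center. Therefore $C$ is elementary, a contradiction.

By (3), each defect on $C$ is a rational function of the weights. It suffices to find one nonnegative choice of weights for which the systems (3) are nonsingular and a defect is nonzero. Give weight $1$ to the arcs of the core and to one arc from $u$ to the outside of $C$. Give weight $0$ to all other arcs that start in the core, and weight $1$ to the remaining arcs. Every node of $C$ can reach the core and then leave $C$, so the systems are nonsingular.

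For type I, let $i$ and $j$ be the successor and predecessor of $u$. Then
$$W_{iu}=W_{ju}=W_{ij}=1,\qquad W_{ui}=W_{ji}=\frac b{b+1},\qquad W_{uj}=\frac12 .$$
Thus $\Delta_{uij}=b/(2b+2)\ne0$.

For type II, let $j$ be the successor of $i$ on the cycle that avoids $u$. Then
$$W_{iu}=W_{ju}=W_{ji}=1,\quad W_{ui}=\frac b{b+1},\quad W_{ij}=\frac{2b}{2b+1},\quad W_{uj}=\frac b{2b+1}. \tag{11}$$
The last two values solve $W_{uj}=W_{ij}/2$ and $(W_{ij}-W_{uj})+b(W_{ij}-1)=0$. Consequently
$$\Delta_{uij}=\frac{b(b-1)}{(b+1)(2b+1)}, \tag{12}$$
which is nonzero for $b\ne1$. ∎

## IV. Distributed NE Seeking with Reversibility

For the convergence results we take $d_i(m)=1$ and $k_i(m)=k$, as in [1]. The estimator gains $\gamma_i(m)$ are arbitrary but fixed. Unless stated otherwise, constants may depend on these gains, on $b$, on the game and on the network. They do not depend on $k$ or on the initial state.

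**Assumption 4.1.** Every open component of every heavy-tailed mode satisfies at least one of the following conditions.

- (C1) $b=1$ and the component is reversible.
- (C2) The component is elementary.
- (C3) $b=1$ and $F$ is a gradient, that is, the game is a potential game.

Translate the actions so that $x^*=0$. In a fixed mode, and without the stale values, player $i$ responds to
$$\hat F_i(p)=F_i(W_{i1}p_1,\dots,W_{iN}p_N).$$
The players evaluate $F$ at different points, so monotonicity does not apply directly. The next lemma recovers what is needed.

**Lemma 4.1.** *Under Assumptions 2.2 and 4.1, each heavy-tailed mode admits $\omega_i>0$ and $\alpha>0$ such that*
$$\sum_{i=1}^N\omega_i\,p_i^{\rm T}\hat F_i(p)\ge\alpha\|p\|^2\qquad\text{for all }p\in\mathbb R^{Nn}.$$

*Proof.* Fix a component $C$. For $i\in C$, let $z^i\in\mathbb R^{Nn}$ have $j$th block $W_{ij}p_j$ if $j\in C$, and $0$ otherwise. We first find $\omega_i>0$, independent of $p$, such that
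$$\sum_{i\in C}\omega_i\,p_i^{\rm T}\big(F_i(z^i)-\mu p_i\big)\ge0. \tag{13}$$
If $C$ is closed, all $z^i$ coincide. Then (13) with $\omega_i=1$ is strong monotonicity.

Let $C$ be open and $b=1$. The map $g(z)=F(z)-\mu z$ is monotone and vanishes at $0$. By (10), the vector $\sum_{l\in C}(L_C)_{il}z^l$ has $i$th block $p_i/\Gamma_{ii}$, and its other blocks vanish. For any positive $\pi_i$ and $\omega_i=\pi_i/\Gamma_{ii}$, the left side of (13) therefore equals
$$\sum_{i\in C}\pi_i\,g(z^i)^{\rm T}\Big[\sum_{l\in C}a_{il}(z^i-z^l)+\ell_iz^i\Big]. \tag{14}$$

Under (C1), take $\pi$ from Definition 2.1. Then (14) equals
$$\frac12\sum_{i,l\in C}\pi_ia_{il}\big(g(z^i)-g(z^l)\big)^{\rm T}(z^i-z^l)+\sum_{i\in C}\pi_i\ell_i\,g(z^i)^{\rm T}z^i\ge0 .$$

Under (C3), $g=\nabla\psi$ with $\psi$ convex and $\psi\ge\psi(0)=0$. By convexity, (14) is at least $\sum_{i,l}\pi_i(L_C)_{il}\psi(z^l)$. The choice $\pi^{\rm T}=\mathbf 1^{\rm T}\Gamma$ makes this $\sum_l\psi(z^l)\ge0$.

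Under (C2), the hitting probabilities are explicit. For two nodes, $W_{ij}=ba_{ij}/(ba_{ij}+\ell_i)$. For a star with center $u$ and distinct leaves $i,j$,
$$W_{iu}=1,\qquad W_{ij}=W_{uj}=\frac{ba_{uj}}{ba_{uj}+\ell_u}.$$
These are the values obtained with pinning weight $1$ after multiplying the weights inside $C$ by $b$. The rescaled component is reversible, so case (C1) gives (13). A single node is covered in the same way.

Finally, order the components $C_1,C_2,\dots$ so that each hears only itself and earlier ones. Let $p_{<a}$ collect the blocks of $p$ in $C_1,\dots,C_{a-1}$. For $i\in C_a$, Lipschitz continuity gives $\|\hat F_i(p)-F_i(z^i)\|\le c\|p_{<a}\|$. By (13) and Young's inequality,
$$\sum_{i\in C_a}\omega_ip_i^{\rm T}\hat F_i(p)\ge c\sum_{i\in C_a}\|p_i\|^2-c'\|p_{<a}\|^2 .$$
Multiply these inequalities successively by sufficiently small positive numbers and add them. ∎

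**Remark 4.1.** For linear $F$, case (C1) follows from the Schur product theorem. The proof above replaces that theorem by the usual summation by parts for a Dirichlet form. Case (C3) reflects the cyclic monotonicity of gradients, which tolerates one-way cycles.

Put $p=x+v$, a variable also used in [1]. Put $\delta^i_j=y^i_j-p_j$ for all $i,j$, including $i=j$. Since $\dot y^j_j=-\delta^j_j$, the system becomes
$$\dot p_i=-kF_i(y^i),\qquad \dot y=-\mathcal H_r\delta,\qquad \dot\delta=-\mathcal H_r\delta-\mathbf 1\otimes\dot p. \tag{15}$$
Up to a Kronecker factor $I_n$, the matrix $-\mathcal H_m$ generates a killed Markov chain on pairs $(i,j)$. The first index performs the walk with target $j$. On reaching $j$, it stays there and is killed at rate $1$.

Define
$$|\delta|=\max_{i,j}\|\delta^i_j\|,\qquad V=\|p\|^2+|\delta|^2 .$$
Then $\sqrt V$ is a norm equivalent to $\|\xi\|$. The transition matrix $\Psi(t,s)$ of $\dot\delta=-\mathcal H_r\delta$ is substochastic, so it does not increase $|\cdot|$. Also $\|\dot p\|\le ck\sqrt V$. Variation of constants and Grönwall's inequality give a constant $c_0$ such that, for every switching signal,
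$$V(t)\le e^{2c_0kt}V(0), \tag{16}$$
$$\|p(t)-p(0)\|+|\delta(t)-\Psi(t,0)\delta(0)|\le(e^{c_0kt}-1)\sqrt{V(0)}. \tag{17}$$

For heavy-tailed modes, (16) can be replaced by a bound that is uniform in time.

**Lemma 4.2.** *Under Assumptions 2.2 and 4.1, there are $M\ge1$ and $k_0>0$ with the following property. If $k\le k_0$ and $r$ stays in one heavy-tailed mode on $[0,t]$, then $V(t)\le MV(0)$.*

*Proof.* Write $\mathcal H=\mathcal H_m$. The transition matrix $e^{-\mathcal Ht}$ of a finite killed chain converges exponentially to a projection $\Pi$. We have $\Pi\mathcal H=\mathcal H\Pi=0$, and $-\mathcal H$ is Hurwitz on $\ker\Pi$.

The chain started at $(i,j)$ is eventually killed with probability $W_{ij}$. Hence $(I-\Pi)(\mathbf 1\otimes p)$ has blocks $W_{ij}p_j$. Put $\sigma=\Pi y$ and $\eta=(I-\Pi)\delta$. By (15), $\sigma$ is constant, and
$$y^i_j=W_{ij}p_j+\eta^i_j+\sigma^i_j,\qquad \dot\eta=-\mathcal H\eta-(I-\Pi)(\mathbf 1\otimes\dot p).$$

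Let $Q$ be a positive definite quadratic form on $\ker\Pi$ whose derivative along $\dot\eta=-\mathcal H\eta$ is $-\|\eta\|^2$. Put $U=\sum_i\omega_i\|p_i\|^2+Q(\eta)$. Lemma 4.1 and Young's inequality give
$$\begin{aligned}
\dot U&\le-2\alpha k\|p\|^2-\|\eta\|^2+ck(\|p\|+\|\eta\|)(\|\eta\|+\|\sigma\|)\\
&\le-\alpha k\|p\|^2-(1-c'k)\|\eta\|^2+c'k\|\sigma\|^2 .
\end{aligned}$$
For small $k$, this is at most $-ckU+c'k\|\sigma\|^2$. Thus $U(t)\le U(0)+(c'/c)\|\sigma\|^2$. The claim follows because $U(0)+\|\sigma\|^2\le cV(0)$ and $V\le c(U+\|\sigma\|^2)$. ∎

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and fix $b$ and the estimator gains. There is $k^*>0$ such that the following hold for $d_i=1$, $k_i=k\in(0,k^*]$, and all initial states and modes.*

1. *Almost surely, $\xi(t)\to0$ exponentially.*
2. *If Assumption 4.1 also holds, then $\mathbb E\sup_t\|\xi(t)\|^2<\infty$ and the algorithm converges in mean square.*

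*Proof.* See Appendix A. ∎

Together with Section III, this gives the classification.

**Theorem 4.2.** *Under Assumption 2.1, consider the following statements about (1)–(2).*

- *(a) For every admissible game and all estimator gains, the algorithm converges in mean square for $d_i=1$ and all sufficiently small $k_i=k$.*
- *(b) For every admissible quadratic game, there are gains and $\beta>0$ such that $\sup_t\mathbb E\|x(t)\|^\beta<\infty$ for all initial states and modes.*
- *(c) Every open component of every heavy-tailed mode is reversible (if $b=1$) or elementary (if $b\ne1$).*

*If $b=1$, the three statements are equivalent. If $b\ne1$, then (c)$\Rightarrow$(a)$\Rightarrow$(b) for all weights, and (b)$\Rightarrow$(c) for almost all positive weights on the given digraphs.*

*Proof.* Theorem 4.1 gives (c)$\Rightarrow$(a). Mean-square convergence and (16) give (b) with $\beta=2$. If (c) fails, Lemma 3.1 gives a nonzero defect in a heavy-tailed mode, for the stated weights. Theorem 3.1 then refutes (b). ∎

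**Remark 4.2.** Statement (c) is automatic in three cases: all modes are undirected or weight-balanced, the switching is Markov, or $N\le3$. The obstruction therefore needs one-way links, heavy tails and at least four players. By part 1 of Theorem 4.1, it coexists with almost sure exponential convergence. Convergent sample paths in a simulation cannot rule it out.

The last theorem compares (1)–(2) with all *distributed algorithms*. In such an algorithm, each player acts causally on its own cost function, its own initial data and randomness, the switching signal, and the messages received along current arcs. Memory and message size are unrestricted.

**Theorem 4.3.**

1. *Let Assumptions 2.1, 2.2 and 4.1 hold. Suppose that $\bar G_m=O(\bar G)$ for every heavy-tailed mode $m$, where $G$ is subexponential. For $d_i=1$ and each sufficiently small $k$, there is a constant $c_k$ such that*
$$\mathbb E\|\xi(t)\|^2\le c_k\,\bar G(t)\,\|\xi(0)\|^2\qquad\text{for all }t\ge0 .$$
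2. *Let mode $m$ not be strongly connected. There are two admissible quadratic games such that, for every distributed algorithm and every $t$, at least one of them has $\mathbb E_m\|x(t)-x^*\|^2\ge\bar G_m(t)$. The initial data are the same in both games.*

*Proof.* See Appendix B. ∎

## V. Examples

All computations in this section are exact.

### A. A Path with One Jammed Receiver

Four players with scalar actions communicate over the undirected path $1-2-3-4$ with unit weights. Two modes alternate.

- In the first mode all links work. Its sojourn time is exponential.
- In the second mode player 4 is jammed, so $a_{43}=0$ while $a_{34}=1$. Its sojourn time is Weibull of shape $1/2$, with tail $\exp(-\sqrt{t/t_*})$.

The scale $t_*>0$ is arbitrary, so the fraction of time spent under jamming can be as small as desired.

In the second mode, $\{1,2,3\}$ is a core of type II with $(j,i,u)=(1,2,3)$. Take $b=2$, as in [1], and the game (4) with $\theta=15$. By (11),
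$$W_{[3]}=\begin{bmatrix}1&1&1\\4/5&1&1\\2/5&2/3&1\end{bmatrix},\qquad
W_{[3]}\circ A_{15}=\begin{bmatrix}1&15&-15\\-12&1&15\\6&-10&1\end{bmatrix}.$$
The second matrix has determinant $-29$. By Theorem 3.1, all moments are unbounded for all gains. More precisely, from the second mode and the state $\xi^\circ$,
$$\mathbb E\|x(t)\|^2\ge c\exp\big(2\lambda t-\sqrt{t/t_*}\big)$$
for some $\lambda>0$. By Corollary 3.1, no sampling period restores bounded moments.

The example does not contradict [1], whose graphs are undirected. It shows that this hypothesis cannot be relaxed by even one arc in one mode.

### B. The Estimator with an Estimated Own Action

In [2] and in the stacked equations of [1], the estimator is
$$\dot y^i_j=-\gamma_i\Big[\sum_{l}a_{il}(y^i_j-y^l_j)+a_{ij}(y^i_j-x_j)\Big]\qquad\text{for all }i,j,$$
and $y^i_i$ need not equal $x_i$. For the same example, the proofs of Theorem 3.1 and Corollary 3.1 apply with three changes in (6):

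- the vector $\mathbf w$ includes the variables $y^j_j$;
- the block $-K$ becomes $0$, and $(Ey)_i=\sum_j(A_\theta)_{ij}y^i_j$;
- the $j$th block of $H$ is $L_C+\operatorname{diag}\{a_{1j},a_{2j},a_{3j}\}$, with rows multiplied by $\gamma_i$.

Then (7) holds with $W_{[3]}$ replaced by the static gain $W'$. Its $j$th column solves $(L_C+\operatorname{diag}\{a_{1j},a_{2j},a_{3j}\})w=\operatorname{col}(a_{1j},a_{2j},a_{3j})$. This gives
$$W'=\begin{bmatrix}2/3&6/7&2/3\\2/3&5/7&2/3\\1/3&4/7&1/3\end{bmatrix},\qquad
\det(W'\circ A_\theta)=\frac{10+38\theta^2-4\theta^3}{63}.$$
The determinant is negative at $\theta=15$. The same network and game therefore defeat this estimator for all gains.

### C. Comparison of Pinning Weights

In a *jamming network*, every mode is obtained from a weighted undirected graph by letting some set of players hear nobody.

**Corollary 5.1.** *The value $b=1$ is the only pinning weight for which (1)–(2) can be tuned to converge in mean square for every admissible game on every jamming network that satisfies Assumption 2.1.*

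*Proof.* A jammed player forms a closed component by itself. The weights inside every other component are symmetric, so all open components are reversible. Hence Theorem 4.1 applies for $b=1$. For $b\ne1$, the network of Section V-A has a nonzero defect by (12), and Theorem 3.1 applies. ∎

In Section V-A, deleting the added term and taking $k$ small turns exponential growth of the mean-square error into decay of order $\exp(-\sqrt{t/t_*})$. By Theorem 4.3, no distributed algorithm has a better worst-case order on this network.

## VI. Conclusion

Under heavy-tailed semi-Markov switching, joint connectivity does not make fixed-gain leader-follower NE seeking converge in mean square. The deciding property is the structure of the components that receive outside information during long outages. They must be reversible if the direct link is counted once. For any other pinning weight, and almost all edge weights, they must be elementary.

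The convergence theorems assume continuous communication, and their gain bound is not explicit. The lower bound does not cover time-varying gains, large triggering thresholds, or edge weights redesigned for the game. The exceptional weights for $b\ne1$ are not classified.

## Appendix A: Proof of Theorem 4.1

The proof is an averaging argument over blocks of sojourns. By uniqueness of solutions, $V$ is either identically zero or always positive. We assume the latter.

**Blocks.** By irreducibility, there is an integer $\nu$ with the following property. From every mode, with positive probability, the first $\nu$ sojourns contain $N$ successive stretches that each visit all modes. Put $T=S_0+\dots+S_{\nu-1}$, and let $\chi\le1$ be the largest row sum of $\Psi(T,0)$.

On that event, the killed chain started at any $(i,j)$ can follow a path from $i$ to $j$ in the union graph, using one arc per stretch. It is then killed before $T$ with positive probability. Hence $\chi<1$ on that event, and $\mathbb E_m\chi^2<1$ for every $m$. Neither $T$ nor $\chi$ depends on $k$.

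**Drift over a short block.** Write $p_0,\delta_0,V_0$ for the initial values. Put $Z=V(T)/V_0$ and $\Omega=\{kT\le1\}$. On $\Omega$, inequality (17) and Lipschitz continuity give, for $t\le T$,
$$\|p(t)-p_0\|\le ckT\sqrt{V_0},\qquad |\delta(T)|\le\chi|\delta_0|+ckT\sqrt{V_0},$$
$$\|\dot p(t)+kF(p_0)\|\le ck\big(|\delta_0|+kT\sqrt{V_0}\big).$$
Expand $\|p(T)\|^2$ around $p_0$, and use $p_0^{\rm T}F(p_0)\ge\mu\|p_0\|^2$. This yields
$$V(T)-V_0\le-2\mu kT\|p_0\|^2-(1-\chi^2)|\delta_0|^2+ckT|\delta_0|\sqrt{V_0}+ck^2T^2V_0 .$$
Substitute $\|p_0\|^2=V_0-|\delta_0|^2$ and $c|\delta_0|\sqrt{V_0}\le\mu V_0+c'|\delta_0|^2$. Then, on $\Omega$,
$$V(T)-V_0\le(-\mu kT+ck^2T^2)V_0-(1-\chi^2-ckT)|\delta_0|^2 .$$

Since $\mathbb ET<\infty$, dominated convergence gives, as $k\to0$,
$$\mathbb E[T;\Omega]\to\mathbb ET,\qquad \mathbb E[kT^2;\Omega]\to0,\qquad \mathbb E[1-\chi^2-ckT;\Omega]\to1-\mathbb E\chi^2>0 .$$
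Put $\kappa=\frac\mu2\min_m\mathbb E_mT$. For all small $k$, uniformly in the initial state and mode,
$$\mathbb E[Z-1;\Omega]\le-\kappa k. \tag{18}$$

**Part 1.** Let $0=\tau_0<\tau_1<\cdots$ be the endpoints of the successive blocks. They tend to infinity almost surely. Let $T_q,Z_q,\Omega_q$ be the above quantities for block $q$. By (16),
$$\log Z_q\le(Z_q-1)1_{\Omega_q}+2c_0kT_q1_{\Omega_q^c}.$$

The first terms are bounded. By (18), their conditional means given the earlier blocks and the current mode are at most $-\kappa k$. By the strong law for bounded martingale differences, the upper limit of their averages is at most $-\kappa k$ almost surely.

The lengths of the blocks that start in a given mode are independent and identically distributed. So the upper limit of the averages of the second terms is almost surely at most
$$2c_0k\sum_m\mathbb E_m[T;kT>1]=o(k).$$
For small $k$, $V(\tau_q)$ therefore decays exponentially in $q$ almost surely. Finite means also give $T_q=o(q)$ and $\tau_q=O(q)$ almost surely. With (16), this proves exponential decay in $t$.

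**Part 2.** Let $\Lambda$ be the time spent in light-tailed modes during the first block. By Hölder's inequality, $\mathbb E_me^{\lambda\Lambda}<\infty$ for some $\lambda>0$ and all $m$. Apply Lemma 4.2 to the heavy-tailed sojourns and (16) to the others. This gives
$$\sup_{t\le T}V(t)/V_0\le\bar Z:=M^\nu e^{2c_0k\Lambda}. \tag{19}$$

Let $2c_0k\le\lambda/2$. Then $\mathbb E\bar Z<\infty$. Splitting according to whether $k\Lambda\le1$ gives
$$\mathbb E[\bar Z;\Omega^c]\le M^\nu e^{2c_0}\Pr\{T>1/k\}+M^\nu e^{-\lambda/(2k)}\,\mathbb Ee^{\lambda\Lambda}=o(k).$$
With (18), this yields $\mathbb EZ\le\rho:=1-\kappa k/2$ for small $k$, uniformly in the initial state and mode.

Hence $\mathbb EV(\tau_q)\le\rho^qV_0$. Summing (19) over the blocks gives
$$\mathbb E\sup_{t\ge0}V(t)\le M_1V_0,\qquad M_1=\frac{\max_m\mathbb E_m\bar Z}{1-\rho}\ge1. \tag{20}$$
Part 1 and dominated convergence now give $\mathbb EV(t)\to0$. ∎

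## Appendix B: Proof of Theorem 4.3

**Part 1.** We adapt the induction used for Kesten's bound on subexponential sums [11]. Fix $k$ as in Appendix A, and let constants depend on $k$. Put $\bar G(t)=1$ for $t<0$.

We use the following comparison. If a finite measure $\mathfrak m$ on $[0,\infty)$ satisfies $\mathfrak m((t,\infty))\le c\bar G(t)$ for all real $t$, then
$$\int\varphi\,d\mathfrak m\le c\int\varphi\,dG\qquad\text{for every nondecreasing }\varphi\ge0. \tag{21}$$
This follows by integrating over the level sets of $\varphi$.

Given $J_0,\dots,J_\nu$, the sojourn times of the first block are independent, and $\bar Z$ is a product of one factor for each. Thus the measure $\mathbb E[\bar Z;T\in\cdot\,]$ is a finite sum of convolutions of $\nu$ finite measures. Those from heavy-tailed modes have tails $O(\bar G)$ by hypothesis. Those from light-tailed modes have exponential tails, which are $O(\bar G)$ by Lemma 2.1. Applying (21) $\nu$ times, and then Lemma 2.1, gives a constant $c_1$ with
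$$\mathbb E[\bar Z;T>t]\le c_1\bar G(t)\qquad\text{for all real }t. \tag{22}$$

Subexponentiality means that $\int_{[0,t]}\bar G(t-s)\,G(ds)\sim\bar G(t)$. For $t\ge R$, the part of this integral over $[0,R]$ is at least $(1-\bar G(R))\bar G(t)$. Choose $R$ and $\rho'$ with $\rho+c_1\bar G(R)<\rho'<1$. By Lemma 2.1, there is $t_1\ge R$ such that
$$\rho\,\bar G(t-R)+c_1\int_{(R,t]}\bar G(t-s)\,G(ds)\le\rho'\bar G(t),\qquad t\ge t_1. \tag{23}$$
Put
$$M_2=\max\Big\{\frac{M_1}{\bar G(t_1)},\ \frac{c_1M_1}{1-\rho'}\Big\},\qquad \phi(t)=\min\{M_1,\ M_2\bar G(t)\}.$$

We show by induction on $q$ that $\mathbb E[V(t);\tau_q>t]\le\phi(t)V_0$ for all $t\ge0$ and all initial states and modes. The case $q=0$ is trivial. The bound $M_1V_0$ always holds by (20), which settles $t<t_1$.

For $t\ge t_1$, condition on the first block. Use the induction hypothesis when $T\le t$. When $T>t$, use (19) and $\phi(t-T)=M_1\ge1$. This gives
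$$\frac{\mathbb E[V(t);\tau_{q+1}>t]}{V_0}\le\rho\,\phi(t-R)+\mathbb E[\bar Z\,\phi(t-T);T>R].$$
The function $s\mapsto\phi(t-s)1_{\{s>R\}}$ is nondecreasing. By (21) and (22), the last term is at most
$$c_1M_1\bar G(t)+c_1M_2\int_{(R,t]}\bar G(t-s)\,G(ds).$$
By (23), the total is at most $(\rho'M_2+c_1M_1)\bar G(t)\le M_2\bar G(t)$. This completes the induction. Letting $q\to\infty$ proves part 1.

**Part 2.** This is the usual two-point indistinguishability argument. Mode $m$ has a closed component $C\ne\mathscr V$. Choose $i\in C$, $j\notin C$ and a unit vector $e\in\mathbb R^n$. Consider the two games
$$f_i=\tfrac12\|x_i-x_j\|^2,\qquad f_j=\tfrac12\|x_j\mp e\|^2,\qquad f_l=\tfrac12\|x_l\|^2\quad(l\ne i,j).$$
Both are admissible with $\mu=1/2$, and their equilibria have $x_i^*=\pm e$.

Run the algorithm on both games with the same switching signal, initial data and randomness. The players in $C$ have the same costs in both, and they hear nobody outside $C$ before time $S_0$. Thus $x_i(t)$ is the same in both runs on $\{S_0>t\}$. Since
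$$\|x_i(t)-e\|^2+\|x_i(t)+e\|^2\ge2,$$
the two mean-square errors sum to at least $2\bar G_m(t)$. ∎
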